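# The Modularity Threshold for Group Detection in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods for community detection split a network into groups before anything is known about the communities inside them. In this paper, we determine when such a split can be informative. We consider networks with independent edges, $G$ equal groups and diverging degree $d$. Link probabilities lie above a common level within groups and below it between groups, and the communities are unrestricted in number, size and density. We show that the groups are uniformly detectable when their modularity, with large contributions of single pairs clipped, exceeds $\theta_G(1-1/G)/\sqrt d$ by a constant factor, and that this bound is sharp. For every $G$, the constant $\theta_G$ is the information-theoretic threshold of the planted partition model. It lies strictly below the Kesten–Stigum bound when $G\ge5$. We also prove a version for unequal groups with bounded heterogeneity. Both results use a new estimator that samples several nearly independent partitions jointly and never fits the communities.

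## 1. Introduction

Many networks have structure at two levels: nodes form communities, and communities form larger groups. The stochastic block model (SBM) of Holland et al. (1983) describes both levels, but it is costly to fit when communities are numerous. Zhang et al. (2023) therefore proposed to find the groups by modularity and then to treat each group separately. Following Bickel and Chen (2009) and Zhao et al. (2012), they proved that the modularity maximizer is consistent for the groups when the number of communities is fixed and the signal-to-noise ratio diverges.

This approach presumes that the groups can be found while the communities are ignored. However, strong communities create competing partitions of high modularity, and weak communities cannot be estimated and removed. It is natural to ask how much modularity the groups need, and whether unknown communities increase that amount.

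Sharp answers are available when the model is fully specified. For example, Decelle et al. (2011) predicted the detection threshold of the planted partition model. Deshpande et al. (2017), Lelarge and Miolane (2019), Reeves (2020) and Chen et al. (2022) obtained limiting information formulas that apply to a given block model of large degree.

Less is known when link probabilities are only bounded below within groups and above between groups. Zhang and Zhou (2016) found the minimax error rate for diverging signal-to-noise ratio, and Bhaskara et al. (2024) studied exact recovery by spectral bisection. The partial recovery guarantees of Guédon and Vershynin (2016), Moitra et al. (2016) and Liu and Moitra (2022) require the ratio to exceed a large constant. Hopkins et al. (2026) reach the threshold for two groups, but allow only a small fraction of edges to be changed. There is also reason to doubt that the threshold is stable. Moitra et al. (2016) showed at bounded degree that an adversary who sees the graph can raise it just by deleting edges between groups.

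In this paper, we show that for diverging degree unknown communities do not raise the threshold, whatever the number of groups. The relevant quantity is the modularity of the groups, which is an average over node pairs, rather than the smallest gap between link probabilities. To our knowledge, this is the first sharp detection threshold over such classes for an arbitrary number of groups.

Section 2 introduces the model and Section 3 the estimator. Section 4 states the main results, and Section 5 applies them to two standard classes. Section 6 concludes. The Appendix contains the proofs.

## 2. Grouped Networks with Arbitrary Community Structures

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Node $i$ has a group label $g_i\in[G]$, where $G\ge2$ is fixed. Let $\rho=\rho_n$ be a reference probability and let $d=n\rho$.

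**Condition 1.** We have $\rho\to0$ and $d\to\infty$. The group frequencies are within $n^{-1/4}$ of a fixed positive probability vector $\pi$.

**Condition 2.** We have $P_{ij}\ge\rho$ if $g_i=g_j$, and $P_{ij}\le\rho$ otherwise.

When $\rho$ is the average link probability, Condition 2 is the grouping condition of Zhang et al. (2023) with weak inequalities. We do not assume that $P$ has blocks, and we allow $P_{ij}\in\{0,1\}$.

Define
$$W_{ij}=\sqrt d\,(P_{ij}/\rho-1),\qquad W_{ii}=0,\qquad J(a,b)=G\,I(a=b)-1 .$$
Write $\operatorname{avg}$ for $n^{-2}\sum_{i,j}$ and $[w]_L$ for $w$ clipped to $[-L,L]$. The *clipped modularity* of the groups is
$$Q_L=\frac1{G\sqrt d}\operatorname{avg}\,[W_{ij}]_L\,J(g_i,g_j).$$
When $\rho$ is the average link probability, $Q_\infty=(nd)^{-1}\sum_{i\ne j}(P_{ij}-\rho)I(g_i=g_j)$ is the population Erdős–Rényi modularity. For uniform $\pi$, let $\mathcal G_n(\theta,L)$ be the class of pairs $(g,P)$ that satisfy Conditions 1 and 2 and
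$$Q_L\ge\theta\,(1-1/G)/\sqrt d .$$
The planted partition model with signal-to-noise ratio $\theta^2$ has $W_{ij}=\theta J(g_i,g_j)$. For $L\ge G\theta$ it attains this bound asymptotically.

The constant $L$ is arbitrary, but clipping cannot be omitted. Otherwise we could take $W_{ij}=2\theta d^{1/4}J(g_i,g_j)$ on a balanced set of $nd^{-1/8}$ nodes and zero elsewhere. Almost all labels would then have no effect on $A$.

For a labeling $\tau$ of the nodes, let $D(\tau,g)$ be the total variation distance between the empirical law of $(\tau_i,g_i)$ and the product of its marginals. Refining $\tau$ cannot decrease $D$.

The groups are *detectable* over a class if some estimator $\hat\tau$ with a bounded number of labels satisfies $\inf\mathbb P\{D(\hat\tau,g)\ge c\}\to1$ for a constant $c>0$, where the infimum is over the class. By Pinsker's inequality, the normalized mutual information then stays away from zero. The groups are *undetectable* if every such estimator has $\inf\mathbb E D(\hat\tau,g)\to0$. Estimators may be randomized and may use the parameters of the class.

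## 3. A Layered Group Detection Algorithm

### 3.1 Group Division Based on Modularity Sampling

Zhang and Moore (2014) proposed to study modularity at positive temperature. A single sampled partition may follow the communities and miss the groups. We therefore sample $k$ partitions, called *layers*, and force them to be nearly independent of one another.

Fix a symmetric $G\times G$ matrix $\Lambda$ with $\Lambda\pi=0$, an integer $k_0$, and $R=k_0^{4/5}$. For $\tau=(\tau^1,\dots,\tau^k)$ with $\tau^l\in[G]^n$, put
$$S_{ij}=\sum_{l\le k}\Lambda(\tau_i^l,\tau_j^l),\qquad \Psi_k(\tau_i,\tau_j)=R\tanh(S_{ij}/R).$$
Let $\Omega_k$ consist of those $\tau$ whose empirical law on $[G]^k$ is within $k/k_0^3$ of $\pi^{\otimes k}$ in total variation. With $\pi(\tau)=\prod_{i,l}\pi_{\tau_i^l}$, we sample $\tau\in\Omega_k$ with probability proportional to
$$\pi(\tau)\exp\Big\{d^{-1/2}\sum_{i<j}(A_{ij}-\rho)\Psi_k(\tau_i,\tau_j)\Big\}.\tag{1}$$
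If $\Lambda\propto J$, the exponent is a saturated sum of the modularities of the layers.

### 3.2 The Algorithm

Very dense communities are first removed with the help of held-out pairs. This step uses constants $\kappa\in(0,1)$, $r$, $\eta$ and $b=3\sqrt{(\log G)/\kappa}$.

**Algorithm 1: Layered Group Detection**

*Part I: Trimming.*

1. Put each node pair in a set $\mathcal H$ independently with probability $\kappa$. For $x\in[G]^n$ with label frequencies within $n^{-1/4}$ of $1/G$, let
$$\widehat Q(x)=\frac{2}{\kappa n\sqrt d}\sum_{\{i,j\}\in\mathcal H}(A_{ij}-\rho)I(x_i=x_j).$$
Let $\mathcal S$ contain those $x$ whose score is within $2b$ of the maximum.
2. Successively choose $x^1,\dots,x^r\in\mathcal S$ with $D((x^1,\dots,x^{l-1}),x^l)\le\eta$. If no admissible $x^l$ exists, return the labeling $(x^1,\dots,x^{l-1})$ and stop.
3. Let $T$ be the set of pairs for which $r^{-1}\sum_lI(x_i^l=x_j^l)$ differs from $1/G$ by more than $1/(2G)$. Replace $A$ on $\mathcal H\cup T$ by fresh $\mathrm{Bernoulli}(\rho)$ variables.

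*Part II: Sampling.* For each $k<k_0$, draw one sample from (1).

*Part III: Combination.* Return the common refinement of these samples.

### 3.3 Computational Cost

Direct enumeration takes $e^{O(n)}$ operations, so our results concern statistical limits. Below the Kesten–Stigum bound $\theta=1$, no polynomial-time method is expected even when there are no communities (Decelle et al., 2011).

## 4. Theoretical Properties

### 4.1 The Detection Threshold for Equal Groups

The threshold is defined through a Gaussian reference model. Draw $g_i\sim\pi$ independently and observe $Y_{ij}=\Lambda(g_i,g_j)/\sqrt n+Z_{ij}$ for $i<j$, with independent standard normal $Z_{ij}$. Let
$$\Phi(\pi,\Lambda)=\lim_n n^{-1}\mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(Z)\big).$$
This limit exists for every $\pi$ and $\Lambda$ (Reeves, 2020; Chen et al., 2022).

For uniform $\pi$, choose $u_a\in\mathbb R^{G-1}$ with $u_a^\top u_b=J(a,b)$. For $\Gamma\succeq0$, let $\psi(\Gamma)$ be the Kullback–Leibler divergence of $G^{-1}\sum_aN(\Gamma^{1/2}u_a,I)$ from $N(0,I)$. Lelarge and Miolane (2019) proved that
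$$\Phi(\pi,\theta J)=\sup_{\Gamma\succeq0}\{\psi(\Gamma)-\|\Gamma\|_F^2/(4\theta^2)\}.$$
Hence $\Phi(\pi,\theta J)>0$ exactly when $\theta>\theta_G$, where
$$\theta_G^2=\inf_{\Gamma\succeq0,\ \Gamma\ne0}\frac{\|\Gamma\|_F^2}{4\psi(\Gamma)} .$$
The expansion $\psi(tI)=(G-1)\{t^2/4+(G-4)t^3/12+O(t^4)\}$ gives $\theta_G\le1$, with strict inequality for $G\ge5$. Also $\theta_2=1$ (Deshpande et al., 2017).

**Theorem 1.** *Let $G\ge2$.*

*(a) If $\theta>\theta_G$, then for every $L$ the groups are detectable over $\mathcal G_n(\theta,L)$. Algorithm 1 achieves this with constants depending only on $G$, $\theta$ and $L$.*

*(b) If $\theta<\theta_G$ and $L\ge G$, the groups are undetectable over $\mathcal G_n(\theta,L)$.*

Thus, among grouped networks of a given clipped modularity, the planted partition model is the last to become detectable. The degree may diverge arbitrarily slowly.

For comparison, the theory of Zhang et al. (2023) concerns a fixed number of communities and modularity of constant order. The union bound of Banks et al. (2016) extends to heterogeneous networks that have a uniform gap, but it requires $\theta^2>4\log G/(G-1)$. This exceeds $\theta_G^2$ for every $G$.

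The proof has two main difficulties. First, the transition can lie below the Kesten–Stigum bound, so a linear stability argument does not locate it. We compare free energies instead. If $k$ layers are uninformative, one more layer gains nearly $n\Phi$ beyond what pure noise could supply. The total gain is at most of order $nR$, so this cannot happen $k_0$ times.

Second, the new layer and the old ones depend on the same noise. Lemma 4 shows that a Gibbs sample which is uninformative about $g$ is also asymptotically independent of the new layer at any two nodes. This uses the fact that $P$ is fixed before the edges are drawn, unlike the changes made by the adversary of Moitra et al. (2016).

### 4.2 Extension to Unequal Groups

Let $\pi$ be general and let $\Lambda\pi=0$, so that the groups have equal mean degrees. Let $\mathcal R_n(\pi,\Lambda,L)$ contain the pairs $(g,P)$ satisfying Condition 1 and $|W_{ij}|\le L$ for which, for all $a,b$, the mean of $W_{ij}$ over $i\ne j$ with $(g_i,g_j)=(a,b)$ is within $n^{-1/4}$ of $\Lambda(a,b)$. These networks refine the group-level model $W_{ij}=\Lambda(g_i,g_j)$ by arbitrarily many communities. Condition 2 is not required.

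**Theorem 2.** *If $\Phi(\pi,\Lambda)>0$, then for every $L$, Parts II and III of Algorithm 1 detect the groups over $\mathcal R_n(\pi,\Lambda,L)$ for a suitable constant $k_0$. Conversely, suppose that $\Lambda$ has rank $G-1$, that $L\ge\max|\Lambda|$, and that $\Phi(\pi,t\Lambda)=0$ for some $t>1$. Then the groups are undetectable over this class.*

## 5. Examples

Both examples have uniform $\pi$ and satisfy Condition 1. The first is the grouped SBM, where clipping is unnecessary.

**Corollary 1.** *Fix $\alpha>0$ and $\theta>\theta_G$. The groups are detectable over all SBMs satisfying Condition 2 whose communities have at least $\alpha n$ nodes each and whose modularity satisfies $Q_\infty\ge\theta(1-1/G)/\sqrt d$.*

The second is the usual minimax class. The loss is the fraction of misclassified nodes, minimized over label permutations.

**Corollary 2.** *Consider all $P$ with $P_{ij}\ge a_n/n$ within groups and $P_{ij}\le b_n/n$ between groups. Put $d=\{a_n+(G-1)b_n\}/G$, and suppose that $(a_n-b_n)/(G\sqrt d)\to\theta>0$. The minimax risk tends to $1-1/G$ if $\theta<\theta_G$. Its limit superior is less than $1-1/G$ if $\theta>\theta_G$.*

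## 6. Conclusion and Future Work

We have determined how much modularity makes groups detectable whatever their communities are. The answer is the same as for a network without communities.

Several questions remain. Our proof needs $d\to\infty$ and fixed $G$, and it does not cover $\theta=\theta_G$. It gives a positive correlation with the groups, but does not determine the best attainable accuracy. An extension to the degree-corrected SBM would require a reference model with unequal noise variances.

## Appendix

Lemmas 1 and 2 reduce the problem to Gaussian noise, the latter by Lindeberg's method (Chatterjee, 2006). Lemma 3 adapts standard overlap concentration and cavity arguments (Barbier, 2021; Talagrand, 2011). The main steps are Lemmas 4 and 5. They draw on Hermite expansions as used for disorder chaos (Chatterjee, 2009), on orthogonal replicas (Subag, 2018), and on the increment argument of Frieze and Kannan (1999). Lemma 6 gives the lower bounds.

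Throughout, we couple $A$ through common uniform variables with an Erdős–Rényi graph $A^0$ of density $\rho$. Then $A_{ij}-A_{ij}^0$ has mean $\sqrt d\,W_{ij}/n$, and it is either zero or the sign of $W_{ij}$.

**Lemma 1.** *Let $\theta'<\theta$. Choose $3\kappa L\le\theta-\theta'$, $2e^{-r/(2G^2)}\le\kappa/3$ and $\eta=\kappa/(6r)$. With probability $1-o(1)$, uniformly over $\mathcal G_n(\theta,L)$, one of two things happens. Either Part I returns a labeling $\tau$ with $D(\tau,g)>\eta$, or, given the held-out data, it produces a network with independent edges whose matrix $W$ satisfies*
$$W_{ij}J(g_i,g_j)\ge0,\qquad \operatorname{avg}|W_{ij}|\le M:=16Gb,\qquad \operatorname{avg}\,[W_{ij}]_LJ(g_i,g_j)\ge\theta'(G-1).\tag{2}$$

**Proof.** The contribution of $A^0-\rho$ to $\widehat Q(x)$ has variance at most $2/(\kappa n)$. By Bernstein's inequality and a union bound, with high probability its absolute value is at most $b$ for all $x$. By Condition 2, the contribution of $A-A^0$ is maximized at $g$. Hence $g\in\mathcal S$.

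Let $\mathcal D(x)$ be the set of pairs on which $I(x_i=x_j)\ne I(g_i=g_j)$. Every $x\in\mathcal S$ then satisfies
$$\frac2{\kappa n\sqrt d}\sum_{\mathcal H\cap\mathcal D(x)}|A_{ij}-A_{ij}^0|\le4b.$$
For fixed $x$, the left side has mean $\operatorname{avg}|W_{ij}|I_{\mathcal D(x)}$. If this mean exceeds $8b$, Chernoff's bound gives the inequality probability at most $e^{-\kappa bn\sqrt d/2}$. So with high probability the mean is at most $8b$ for every $x\in\mathcal S$.

If Step 2 stops early, then $g$ is not admissible, which is the first alternative. Otherwise the empirical law of $(x^1,\dots,x^r)$ is within $r\eta+o(1)$ of uniform. By Hoeffding's inequality, $T$ has density at most $2e^{-r/(2G^2)}+2r\eta+o(1)\le\kappa$.

Each pair outside $T$ belongs to at least $r/(2G)$ of the sets $\mathcal D(x^l)$. This gives $\operatorname{avg}|W_{ij}|I_{T^c}\le16Gb$. Finally, Step 3 sets $W$ to zero on a set of density at most $3\kappa$, which lowers the last average in (2) by at most $3\kappa L(G-1)$. ∎

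**Lemma 2.** *Let $\Psi$ be a symmetric function on a fixed finite alphabet, and write $\Psi_{ij}=\Psi(\tau_i,\tau_j)$. Uniformly over nonzero measures $\nu$ and matrices with $\operatorname{avg}|W_{ij}|\le M$,*
$$\frac1n\log\sum_\tau\nu(\tau)e^{\sum_{i<j}(A_{ij}-\rho)\Psi_{ij}/\sqrt d}-\frac1n\mathbb E\log\sum_\tau\nu(\tau)e^{\sum_{i<j}(W_{ij}/n+Z_{ij}/\sqrt n)\Psi_{ij}}\longrightarrow0\quad\text{in }L^1.$$

**Proof.** For fixed $\tau$, Bernstein's inequality shows that $\sum_{i<j}\{(A_{ij}-A^0_{ij})/\sqrt d-W_{ij}/n\}\Psi_{ij}$ exceeds $\epsilon n$ in absolute value with probability at most $2e^{-c\min(\epsilon,\epsilon^2)n\sqrt d}$. Its maximum over $\tau$ is therefore $o(n)$ in $L^1$.

The variables $(A_{ij}^0-\rho)/\sqrt d$ have mean zero, variance $(1-\rho)/n$ and third absolute moment at most $\rho d^{-3/2}$. The log partition function has bounded first three derivatives in each of them. Replacing them one at a time by $Z_{ij}/\sqrt n$ changes its mean by $O(n\rho+n/\sqrt d)$. Its variance is $O(n)$ by the Efron–Stein inequality. ∎

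We will use the following reweighting fact.

**(R)** Let a random probability measure $\mu_0$ be independent of a standard Gaussian vector $\zeta$. Let $\mu_1\propto\mu_0\,e^{\zeta^\top a(x)+a_0(x)}$, where $a$ and $a_0$ are deterministic and $\|a\|,|a_0|\le C$. By Jensen's inequality, $d\mu_1/d\mu_0$ and its reciprocal have bounded moments of every order under $\mathbb E\mu_0$. Hence a random function of finitely many independent samples tends to zero in probability under $\mu_0$ if and only if it does under $\mu_1$.

We add to the reference model the observations $y_i=\sqrt s\,e_{g_i}+z_i$, where $e_a$ are the coordinate vectors of $\mathbb R^G$ and $z_i\sim N(0,I)$. The posterior $\langle\cdot\rangle$ has weights $\pi(x)e^{H^0(x)}/\mathcal Z^0$, where
$$H^0(x)=\sum_{i<j}\Big\{\frac{Y_{ij}\Lambda(x_i,x_j)}{\sqrt n}-\frac{\Lambda(x_i,x_j)^2}{2n}\Big\}+\sum_i\Big(\sqrt s\,y_{i,x_i}-\frac s2\Big).$$
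Let $m$ be the $n\times G$ matrix with rows $m_i=\langle e_{x_i}\rangle-\pi$. For a given node $j$, let $\zeta$ be row $j$ of the symmetric matrix $Z$, completed by an independent standard normal diagonal entry. A superscript $\circ$ marks objects computed after this row has been redrawn independently.

**Lemma 3.** *Every sequence of sizes $n$ has a subsequence along which there are $s\to0$, a matrix $V\succeq0$, a bounded Lipschitz map $f$, and deterministic labelings $g$ with frequencies tending to $\pi$, such that the following hold conditionally on $g$, uniformly in $i\ne j$.*

*(a) $\mathbb E\log\mathcal Z^0\ge n\Phi-o(n)$, and $m^\top m/n\to V$ in probability.*

*(b) The posterior law of $(x_i,x_j)$ is within $o_P(1)$ of the product of its marginals, and $m_i-m_i^\circ=o_P(1)$.*

*(c) $m_j=f(g_j,m^{\circ\top}\zeta/\sqrt n)+o_P(1)$.*

*For independent $\gamma\sim\pi$ and $\xi\sim N(0,V)$, the vector $f=f(\gamma,\xi)$ satisfies*
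$$\mathbb Ef=0,\qquad \mathbb Eff^\top=\mathbb Efe_\gamma^\top=V.\tag{3}$$
*If $\pi$ is uniform and $\Lambda\propto J$, then $\mathbb Ef(a,\xi)=r_0(e_a-\pi)$ for some constant $r_0$.*

**Proof.** We first take $g$ random.

*Step 1: decorrelation.* Put $q(s)=\mathbb E\|m\|_F^2/n\in[0,1]$. The Gaussian channel identity (Payaró and Palomar, 2009) states that $nq'(s)=\mathbb E\|\mathrm{Cov}\|_F^2$, where $\mathrm{Cov}$ is the posterior covariance of $(e_{x_i})_{i\le n}$. Let $t=n^{-1/4}$. By averaging, some $s\in[n^{-1/8},2n^{-1/8}]$ satisfies
$$\mathbb E\|\mathrm{Cov}\|_F^2\le3n^{9/8},\qquad q(s+t)-q(s)\le3n^{-1/8}.\tag{4}$$
This proves the first claim of (b) on average over pairs. Since $g$ is itself a posterior sample, it also gives
$$n^{-1}\sum_ie_{g_i}m_i^\top=m^\top m/n+o_P(1).\tag{5}$$

*Step 2: concentration.* Fix a unit vector $v$ with $v^\top\pi=0$. Add observations $\sqrt{t'}\,v_{g_i}+z_i'$ with fresh standard normal $z_i'$ and $t'\le t$. Denote the resulting objects by $\mathcal Z^0(t')$ and $m(t')$. Gaussian integration by parts gives
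$$\mathbb E_{z'}\log\frac{\mathcal Z^0(t)}{\mathcal Z^0}=\int_0^t\mathbb E_{z'}\sum_i\Big\{v_{g_i}v^\top m_i(t')-\tfrac12(v^\top m_i(t'))^2\Big\}dt'.$$
The added observations are less informative than an increase of $s$ by $t$. So (4) implies $\mathbb E\|m(t')-m\|_F^2=o(n)$. By (5), the right side divided by $nt$ is $\|mv\|^2/(2n)+o_P(1)$.

Both log partition functions have variance $O(n)$, by the Gaussian Poincaré and Efron–Stein inequalities. Since $nt^2\to\infty$, the quantity $\|mv\|^2/n$ concentrates. The rows of $m$ sum to zero, so polarization gives $m^\top m/n\to V$ along a subsequence.

*Step 3: the cavity formula.* Let $\langle\cdot\rangle_-$ and $m^-$ be computed without the observations involving $j$. For two posterior samples $x,x'$, (4) gives
$$n^{-1}\sum_i(e_{x_i}-\pi-m_i)(e_{x_i'}-\pi-m_i)^\top\to0$$
in probability. By (R), the same holds under $\langle\cdot\rangle_-$. Averaging its trace gives $\mathbb E\|m^--m\|_F^2=o(n)$. Consequently $\mathbb E\|m^\circ-m\|_F^2=o(n)$, and the covariance under $\langle\cdot\rangle_-$ has Frobenius norm $o_P(n)$.

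Let $h_a(x)=(\Lambda(a,x_i)/\sqrt n)_{i\ne j}$ and $\bar h_a=\langle h_a\rangle_-$. The posterior weight of $x_j=a$ is proportional to
$$(1+o_P(1))\,\pi_a\big\langle e^{Y_j^\top h_a-\|h_a\|^2/2}\big\rangle_- .$$
If $Y_j$ were an independent standard Gaussian vector, the mean square error from replacing $h_a$ by $\bar h_a$ in this average would be
$$\mathbb E\big\langle e^{h_a(x)^\top h_a(x')}-2e^{h_a(x)^\top\bar h_a}+e^{\|\bar h_a\|^2}\big\rangle_-\to0 .$$
The actual $Y_j$ is a shift of such a vector by a vector of bounded norm, so the error is still $o_P(1)$. Using (5) and $\Lambda\pi=0$, we obtain (c) with
$$\pi_a+f(b,\xi)_a\ \propto\ \pi_a\exp\{(\Lambda\xi)_a+(\Lambda V\Lambda)_{ab}-(\Lambda V\Lambda)_{aa}/2\}.$$
Here $m^-$ may be replaced by $m^\circ$, because they are close and both are independent of $\zeta$.

The identities $\mathbb Em_j=0$ and $\mathbb Em_je_{g_j}^\top=\mathbb Em_jm_j^\top$ give (3). In the symmetric case, $V$ is invariant and $f$ is equivariant under label permutations, which gives the last claim.

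*Step 4: fixing the labels.* Side information increases the divergence $\mathbb E\log\mathcal Z^0$, so it is at least $n\Phi-o(n)$. By the variance bound and Markov's inequality, we can choose $g$ with frequencies near $\pi$ for which this bound, and all the estimates averaged over nodes and pairs, hold conditionally. Exchangeability within groups makes the estimates uniform. ∎

Write $\pi^a=\pi+\mathbb Ef(a,\xi)$. By (3), $\sum_a\pi_a\pi^a=\pi$.

**Lemma 4.** *In the setting of Lemma 3, let $\Psi$ be a symmetric function on a fixed finite alphabet. Let $\nu$ be a deterministic nonzero measure supported on $\{\tau:D(\tau,g)\le c_n\}$, where $c_n\to0$. Given $Z$ and $y$, independently draw $x$ from the posterior and $\tau$ from*
$$\mu(\tau)\propto\nu(\tau)\exp\Big\{n^{-1/2}\sum_{i<j}Z_{ij}\Psi(\tau_i,\tau_j)\Big\}.$$
*Uniformly in $i\ne j$, the law of $(\tau,x_i,x_j)$ is within $o(1)$ of $\mathrm{Law}(\tau)\otimes\pi^{g_i}\otimes\pi^{g_j}$ in total variation.*

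**Proof.** Let $\Xi_{ij}=\mu(\tau_i=\tau_j)/n$. This matrix has trace one, and it is positive semidefinite because
$$w^\top\Xi w=\frac1n\,\mu\Big[\sum_\ell\Big(\sum_{i:\tau_i=\ell}w_i\Big)^2\Big].\tag{6}$$
For $\epsilon>0$, let $\Pi$ be the spectral projection of $\Xi$ onto $(\epsilon,1]$. We will show that $\Pi m$ is negligible.

*Step 1: resampling part of one row.* Fix $j$, and let $\mathcal E$ be the column space of $(I-\Pi^\circ)m^\circ$. It has dimension at most $G$ and is independent of $\zeta$. Obtain $\zeta^*$ by redrawing the component of $\zeta$ in $\mathcal E$, and define $\mu^*$ using $\zeta^*$ as row $j$. Then $\mu^*\propto\mu e^h$, where
$$h(\tau)=n^{-1/2}\sum_{i\ne j}(\zeta_i^*-\zeta_i)\Psi(\tau_j,\tau_i).$$
Every unit vector $w\in\mathcal E$ has $w^\top\Xi^\circ w\le\epsilon$. Applying (6) to an orthonormal basis of $\mathcal E$ gives $\mathbb E\mu^\circ(h^2)\le C\epsilon+o(1)$.

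Write $\mu\propto\mu^\circ e^{h_0}$, where $h_0$ is defined like $h$ with $\zeta-\zeta^\circ$ in place of $\zeta^*-\zeta$. By (R), both $h_0$ and $h_0+h$ have bounded exponential moments under $\mathbb E\mu^\circ$. Hölder's inequality now yields
$$\mathbb E\|\mu-\mu^*\|_{TV}\le\mathbb E\big[\mu^\circ\big(|h|(e^{h_0}+e^{h_0+h})\big)\,\mu^\circ(e^{-h_0})\big]\le C\sqrt\epsilon+o(1).$$

Let $\bar f_j$ be the average of $f(g_j,m^{\circ\top}\zeta/\sqrt n)$ over the component of $\zeta$ in $\mathcal E$. The measure $\mu^*$ does not depend on that component. Let $\varphi$ be a bounded function of $l$ samples, which may also depend on $(Z^\circ,y)$. Replacing $\mu$ by $\mu^*$, applying Lemma 3(c), and replacing $\mu^*$ by $\mu$ again, we get
$$\mathbb E[\mu^{\otimes l}(\varphi)\,m_j]=\mathbb E[\mu^{\otimes l}(\varphi)\,\bar f_j]+l\|\varphi\|_\infty\{O(\sqrt\epsilon)+o(1)\},\tag{7}$$
uniformly in $j$ and $\varphi$.

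*Step 2: a variance bound.* Pass to a subsequence along which the matrix-valued measures $B\mapsto\mathbb E\,m^\top I_B(\Xi)m/n$ converge weakly on $[0,1]$ to a measure $\omega$. Its total mass is $V$. Let $\alpha\in[0,1]$ be the least number with $\omega((0,1])\preceq\alpha V$.

Suppose that $\alpha>0$. Choose $v$ with $v^\top Vv=1$ and $v^\top\omega((0,1])v=\alpha$. Put $f_v=v^\top f$, $\bar w_j=\mathbb Ef_v(g_j,\xi)$ and $\beta=\sum_a\pi_a\{\mathbb Ef_v(a,\xi)\}^2$. By (3), $\mathbb Ef_v^2=1$ and $\mathbb E[f_vv_\gamma]=1$. The second identity shows that $\beta>0$.

Given $(Z^\circ,y)$, the vector $m^{\circ\top}\zeta/\sqrt n$ is the sum of the independent Gaussian vectors
$$\xi_1=m^{\circ\top}\Pi^\circ\zeta/\sqrt n,\qquad \xi_2=m^{\circ\top}(I-\Pi^\circ)\zeta/\sqrt n,$$
and $\bar f_j$ averages over $\xi_2$. The covariance of $\xi_1$ has the law of $m^\top\Pi m/n$. Any limit in law $U$ of this matrix satisfies $0\preceq U\preceq V$ and $\mathbb EU\preceq\omega([\epsilon,1])\preceq\alpha V$.

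Set $\tilde U=V^{-1/2}UV^{-1/2}$ on the range of $V$. Let $t_l$ be the normalized Hermite coefficient tensor of degree $l$ of $f_v(g_j,\cdot)$. In the limit, the variance that remains after averaging over $\xi_2$ is
$$\sum_{l\ge1}t_l^\top\tilde U^{\otimes l}t_l\le\sum_{l\ge1}t_l^\top(\tilde U\otimes I^{\otimes(l-1)})t_l .$$
Its expectation is at most $\alpha\operatorname{Var}f_v(g_j,\xi)$. Averaging over $j$ gives
$$\limsup_n\ n^{-1}\sum_j\mathbb E(v^\top\bar f_j-\bar w_j)^2\le\alpha(1-\beta).\tag{8}$$

*Step 3: contraction.* Let $p$ be a polynomial with $p(0)=0$, and put $w=mv$ and $w'=p(\Xi)w$. The entry $(\Xi^lw)_j$ is the $\mu^{\otimes l}$-average of the bounded function
$$n^{-l}\sum_{i_1,\dots,i_l}I(\tau^{(1)}_j=\tau^{(1)}_{i_1})\cdots I(\tau^{(l)}_{i_{l-1}}=\tau^{(l)}_{i_l})\,w_{i_l}.$$
Replacing $w$ by $w^\circ$ changes this function by at most $\|w-w^\circ\|_1/n=o_P(1)$. Hence (7) gives
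$$\mathbb Ew_jw_j'=\mathbb E(v^\top\bar f_j)w_j'+O(\sqrt\epsilon)+o(1),$$
with a constant depending on $p$.

The vector $\bar w$ is a $\pi$-centered function of $g$. By (6) and the support condition on $\nu$, we have $\bar w^\top\Xi\bar w=o(n)$, and so $\bar w^\top w'=o(n)$. Average over $j$, and apply the Cauchy–Schwarz inequality and (8). Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
$$\int p\,d(v^\top\omega v)\le\Big\{\alpha(1-\beta)\int p^2\,d(v^\top\omega v)\Big\}^{1/2}.$$
Take $p(t)=1-(1-t)^N$ and let $N\to\infty$. This gives $\alpha\le\alpha\sqrt{1-\beta}$, a contradiction. Therefore $\alpha=0$.

*Step 4: independence.* We now know that $\mathbb E\|\Pi m\|_F^2=o(n)$ for every $\epsilon$. Hence $\pi+\bar f_j-\pi^{g_j}\to0$ in $L^2$, uniformly in $j$. For a deterministic $\varphi(\tau)$ bounded by one, Lemma 3(b) gives
$$\mathbb E[\varphi(\tau)I(x_i=a,x_j=a')]=\mathbb E[\mu(\varphi)(\pi+m_i^\circ)_a(\pi+m_j)_{a'}]+o(1).$$
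Apply (7) at $j$, replace $m_i^\circ$ by $m_i$, and apply (7) at $i$. Since $\epsilon$ is arbitrary, the right side equals $\mathbb E[\varphi(\tau)]\pi_a^{g_i}\pi_{a'}^{g_j}+o(1)$, uniformly in $\varphi$, $i$ and $j$. ∎

We return to the layers. Define
$$H_k(\tau)=\sum_{i<j}\Big(\frac{W_{ij}}n+\frac{Z_{ij}}{\sqrt n}\Big)\Psi_k(\tau_i,\tau_j),\qquad F_k(\Omega)=\frac1n\mathbb E\log\sum_{\tau\in\Omega}\pi(\tau)e^{H_k(\tau)},$$
with $F_0=0$. Let $\Omega_k[c]=\{\tau\in\Omega_k:D(\tau,g)\le c\}$.

**Lemma 5.** *Suppose that $\Phi=\Phi(\pi,\Lambda)>0$ and that either*

*(i) $\pi$ is uniform, $\Lambda=\theta'J$, and $(g,W)$ satisfies Condition 1 and (2); or*

*(ii) $(g,P)\in\mathcal R_n(\pi,\Lambda,L)$, in which case we set $M=L$.*

*There are constants $k_0$ and $c>0$ such that, for all large $n$, every such $(g,W)$ has some $k<k_0$ with*
$$F_k(\Omega_k[c])\le F_k(\Omega_k)-\Phi/4.$$

**Proof.** In this proof, $C$ depends only on $\pi,\Lambda,L,M$. Fix $k_0$ and suppose that no $c$ works. Then there is a sequence of instances, and $c_n\to0$, with
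$$F_k(\Omega_k[c_n])>F_k(\Omega_k)-\Phi/4\qquad\text{for all }k<k_0.\tag{9}$$

Passing to a subsequence, we may assume that $g$ is a labeling supplied by Lemma 3. To see this, match the group sizes of such a labeling by relabeling $o(n)$ nodes, chosen to have the smallest sums $\sum_j|W_{ij}|$ in their groups. Set their rows and columns of $W$ to zero. This changes $D$, the free energies, and the averages in the hypotheses by $o(1)$, which does not affect the argument below.

*Step 1: moments.* Put $\|\Lambda\|^2=\sum_{a,b}\pi_a\pi_b\Lambda(a,b)^2$. Under the product law, $S_{ij}$ is a sum of $k$ independent, bounded, centered variables. The definition of $\Omega_k$ therefore gives
$$\operatorname{avg}S_{ij}^2\le k\|\Lambda\|^2+C,\qquad \operatorname{avg}S_{ij}^4\le Ck_0^2\qquad(\tau\in\Omega_k,\ k\le k_0).\tag{10}$$
Since $|\Psi_k|\le\min(R,|S_{ij}|)$, Jensen's inequality yields
$$F_{k_0}(\Omega_{k_0})\le MR/2+k_0\|\Lambda\|^2/4+C.\tag{11}$$

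*Step 2: adding a layer.* Draw $\tau$ from $\Omega_k[c_n]$ with weights $\pi(\tau)e^{H_k(\tau)}$. Draw $x$ from the reference posterior built on the same $g$ and $Z$. Lemma 4 applies, with the term involving $W$ absorbed into $\nu$.

By a second moment calculation, $n^{-1}\sum_iI(\tau_i=\ell)\{I(x_i=a)-\pi_a^{g_i}\}\to0$ in probability for all $\ell$ and $a$. Since $D(\tau,g)\to0$ and $\sum_b\pi_b\pi^b=\pi$, the event $\mathcal B=\{(\tau,x)\in\Omega_{k+1}\}$ has probability $1-o(1)$.

Put $\Delta=H_{k+1}(\tau,x)-H_k(\tau)-H^0(x)$. The partition function on $\Omega_{k+1}$ is at least the partition function on $\Omega_k[c_n]$ multiplied by $\mathcal Z^0\,\mathbb E[I_{\mathcal B}e^\Delta\mid Z,y]$. We apply Jensen's inequality whenever $\mathbb P(\mathcal B\mid Z,y)\ge1/2$. The log partition functions and $\max|\Delta|$ are $O(n)$ in $L^2$, so the exceptional events contribute $o(n)$. By Lemma 3(a),
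$$F_{k+1}(\Omega_{k+1})\ge F_k(\Omega_k[c_n])+\Phi+\mathbb E\Delta/n-o(1).\tag{12}$$

*Step 3: the increment.* Write $\Lambda_{ij}^x=\Lambda(x_i,x_j)$. Taylor's formula gives
$$\delta_{ij}:=\Psi_{k+1}-\Psi_k=\chi_{ij}\Lambda_{ij}^x+O(1/R),\qquad \chi_{ij}=\operatorname{sech}^2(S_{ij}/R)\in[0,1].$$
By (10), $\operatorname{avg}(1-\chi_{ij})^2\le Ck_0^{-6/5}$. The side information contributes $o(n)$ to $\Delta$, and the remaining terms are
$$\sum_{i<j}\frac{(\Lambda_{ij}^x)^2}{2n}+\sum_{i<j}\frac{Z_{ij}(\delta_{ij}-\Lambda_{ij}^x)}{\sqrt n}+\sum_{i<j}\frac{W_{ij}\delta_{ij}-\Lambda_{ij}^g\Lambda_{ij}^x}{n}.$$
By Lemma 4, the first sum has mean $n\|\Lambda\|^2/4+o(n)$.

For fixed $(\tau,x)$, the second sum is Gaussian with variance at most $Cnk_0^{-6/5}$. There are at most $G^{k_0n}$ choices of $(\tau,x)$. Its largest absolute value therefore has mean at most $Cnk_0^{-1/10}$.

For the third sum, let $\widehat\Lambda_{ij}=(\pi^{g_i})^\top\Lambda\pi^{g_j}$. Lemma 4 is uniform over pairs and $\operatorname{avg}|W_{ij}|\le M$. So the mean of this sum, divided by $n$, is at least
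$$\tfrac12\,\mathbb E\operatorname{avg}\,(\chi_{ij}W_{ij}-\Lambda_{ij}^g)\widehat\Lambda_{ij}-C/R-o(1).\tag{13}$$
In case (i), $\widehat\Lambda_{ij}=r_0^2\theta'J(g_i,g_j)$ with $r_0^2\le1$. By the sign condition in (2), replacing $W$ by $[W]_L$ can only decrease (13). In case (ii), $W=[W]_L$ already. Replacing $\chi_{ij}$ by one then costs at most $Ck_0^{-3/5}$. The remaining average is at least $-o(1)$, by (2) in case (i) and by the block averages in case (ii).

Thus $\mathbb E\Delta/n\ge\|\Lambda\|^2/4-Ck_0^{-1/10}-o(1)$.

*Step 4: summation.* Combining this bound with (9) and (12) for $k=0,\dots,k_0-1$, and comparing with (11), we get
$$k_0\big(3\Phi/4-Ck_0^{-1/10}\big)\le Mk_0^{4/5}/2+C.$$
This is false for large $k_0$. ∎

**Lemma 6.** *Suppose that $\Lambda\pi=0$, that $\Lambda$ has rank $G-1$, and that $\Phi(\pi,t\Lambda)=0$ for some $t>1$. Let the $g_i\sim\pi$ be independent and let $W_{ij}=\Lambda(g_i,g_j)$. Then $D(\hat\tau,g)\to0$ in probability for every estimator with boundedly many labels.*

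**Proof.** Extend the network to $N=\lfloor t^2n\rfloor$ nodes with the same link probabilities. Its rescaled kernel tends to $t\Lambda$. Expand its likelihood ratio against the Erdős–Rényi graph to second order. Uniformly in the labels $x$, the exponent is
$$\sum_{i<j}\big\{(A_{ij}-\rho)\Lambda^x_{ij}/\sqrt d-(\Lambda^x_{ij})^2/(2n)\big\},$$
up to an error of mean $O(n\rho+n/\sqrt d)$ by Bernstein's inequality. By Lemma 2, the Kullback–Leibler divergence is $N\Phi(\pi,t\Lambda)+o(n)=o(n)$.

Apply $\hat\tau$ to the first $n$ nodes and fix $c>0$. For a label class $S$ of $\hat\tau$, put $v_S=n^{-1}\sum_{j\in S}e_{g_j}$. The kernel of $\Lambda$ is spanned by $\pi$. So there is a constant $c'>0$ such that, on $\{D(\hat\tau,g)\ge c\}$ and outside an event of probability $o(1)$, some $S$ satisfies $\sum_a\pi_a(\Lambda v_S)_a^2\ge3c'$.

For the additional nodes, the variables $X_i=d^{-1/2}\sum_{j\in S}(A_{ij}-\rho)$ are conditionally independent and have bounded fourth moments. Their second moments are at most $|S|/n$ under the Erdős–Rényi law. In the block model they are at least $|S|/n+3c'-o(1)$ for the class just chosen.

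For a large constant $C$, consider the event that, for some class $S$, the mean of $\min(X_i^2,C)$ exceeds $|S|/n+c'$. By Hoeffding's inequality, its probability is at most $e^{-c''n}$ under the Erdős–Rényi law, for some $c''>0$. In the block model its probability is at least $\mathbb P\{D(\hat\tau,g)\ge c\}-o(1)$. The divergence is therefore at least $c''n[\mathbb P\{D(\hat\tau,g)\ge c\}-o(1)]-\log2$, which proves the claim. ∎

**Proof of Theorem 1.** For (a), fix $\theta'\in(\theta_G,\theta)$ and $\Lambda=\theta'J$. By Lemma 1, with high probability Part I either succeeds directly or produces a network satisfying (2). In the latter case, take $k$ and $c$ from Lemma 5. By Lemma 2, with probability $1-o(1)$ the measure (1) gives $\Omega_k[c]$ mass at most $e^{-n\Phi/8}$. The $k$th sample then has $D>c$ with high probability, and so does the common refinement. The output has at most $\max(G^r,G^{k_0^2})$ labels, and all estimates are uniform over the class.

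For (b), fix $\theta'\in(\theta,\theta_G)$. With independent uniform labels, the model $W_{ij}=\theta'J(g_i,g_j)$ belongs to $\mathcal G_n(\theta,L)$ with high probability. Lemma 6 applies with $t=\theta_G/\theta'$. ∎

**Proof of Theorem 2.** The first claim follows in the same way from Lemma 2 and case (ii) of Lemma 5. The second follows from Lemma 6, because the group-level model with independent labels belongs to $\mathcal R_n(\pi,\Lambda,L)$ with high probability. ∎

**Proof of Corollary 1.** Take $L=2G\theta/\alpha^2$. If all $|W_{ij}|\le L$, then $Q_L=Q_\infty$. Otherwise some block containing at least $\alpha^2n^2/2$ ordered pairs has $|W_{ij}|>L$. All terms of $Q_L$ are nonnegative, so $\sqrt d\,Q_L\ge L\alpha^2/(2G)=\theta$. In both cases Theorem 1(a) applies. ∎

**Proof of Corollary 2.** Suppose that $\theta<\theta_G$. For large $n$, the class contains a planted partition model of strength in $(\theta,\theta_G)$. The fraction of correct labels is at most $1/G+D(\hat\tau,g)+o(1)$, so Lemma 6 gives the claim.

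If $\theta>\theta_G$, the class lies in $\mathcal G_n(\theta',G\theta)$ for any $\theta'\in(\theta_G,\theta)$ and large $n$. Let $\hat\tau$ be the output of Algorithm 1, with at most $N_0$ labels. Choose one of its label classes uniformly at random and give that class the label 1. Label all other nodes independently and uniformly.

Summed over the classes $S$, the quantities $(\max_a|\{i\in S:g_i=a\}|-|S|/G)/n$ total at least $D(\hat\tau,g)/G-o(1)$. The expected fraction of correct labels, up to permutation, is therefore at least $1/G+c/(GN_0)-o(1)$. ∎
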